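\documentclass[aps,pra,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\tilde{p}}

\begin{document}
\title{A first-moment convergence proof for variational quantum algorithms on multiple processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational quantum algorithms can be trained on several quantum processors that update their parameters locally and average them periodically. For this scheme, called QUDIO, Du, Qian, and Tao stated an $O(1/\sqrt{T})$ convergence rate over $T$ global steps, up to an error floor caused by noise. Existing analyses of such schemes control smoothness, bias, variance, and the drift of the local parameters separately. Here we give a short, self-contained proof from one inequality about the mean of the estimated gradient. The observation behind it is that drift acts like hardware noise: each slightly perturbs a measurement probability. No variance or Hessian is computed. The resulting bound implies the original one, needs no variance assumption, and has a floor that is quadratic in the noise rate and independent of the numbers of measurements and local steps.
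\end{abstract}
\maketitle

\section{Introduction}
Large learning models are often trained by letting many machines run stochastic gradient descent (SGD) on their own data and averaging the results from time to time \cite{stich,yu}. The strategy suits variational quantum algorithms, where a single gradient already costs many circuit executions. Du, Qian, and Tao \cite{qudio} developed it into the quantum distributed optimization scheme QUDIO.

Their main theorem concerns a quantum neural network (QNN) with $d$ parameters and regularizer coefficient $\lambda$. Training takes $T$ global steps of $W$ local steps each, with $K$ measurements per circuit and total depolarization rate $\tp$. The theorem bounds the average squared gradient norm by
\begin{align}\label{eq:target}
R_1\le O\bigg(&\lambda d\sqrt{\frac ST}+\sqrt{\frac ST}\left(4W^2\sigma^2+2W^2G^2\right)\nonumber\\
&+W^2\Big(\tp d+\frac{\tp d}{K}\Big)\bigg),
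\end{align}
where $S=(3/2+\lambda)d^2$, $G=d(1+3\pi\lambda)$, and $\sigma$ comes from an assumed variance bound.

The argument in Ref.~\cite{qudio} rests on three lemmas. Two are imported from Ref.~\cite{learn}: one gives smoothness and Lipschitz constants, and the other decomposes the noisy gradient using five auxiliary quantities. The third computes a mean square error. Two points in that argument need attention. First, it equates the gradient at the synchronized point with the node average of a \emph{sum} of $W$ local gradients. This fails in general for $W>1$, since the latter tends to $W$ times the former as the learning rate vanishes. Second, it ends with a term of order $W^2d/K$, without the factor $\tp$ that appears in Eq.~\eqref{eq:target}.

Related analyses also work with second moments. The classical proof for unbiased local SGD by Yu, Yang, and Zhu \cite{yu} combines an auxiliary averaged sequence, a mean square drift lemma, and a variance computation. Quantum variants of QUDIO adapt either the local SGD analysis \cite{shuffle} or that of Ref.~\cite{learn}, as in Ref.~\cite{niu}. The closest result we know is Theorem~1 of Ngo \emph{et al.}~\cite{ngo}, which allows local steps and biased gradients and has a floor of the order of the squared bias. Its proof splits the second moment of an update into four parts and unrolls a bound on the mean square drift. Bounds on smoothness, heterogeneity, bias, and variance are hypotheses there, so they remain to be verified for a given QNN.

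In this study we prove Eq.~\eqref{eq:target} directly from the definition of the algorithm. Apart from the regularizer, each coordinate of the estimated gradient is a product of two bounded, independent factors. Noise and drift move the mean of each factor only slightly, and hence also the mean of the product. This one estimate covers bias, drift, and smoothness together. Since the updates are bounded for every measurement outcome, their mean is the only statistic we need.

The surrounding ideas are known. Telescoping the expected decrease of the loss is standard \cite{ghadimi}, as are treating a global step as one perturbed gradient step \cite{scaffold}, bounding drift by step lengths \cite{stich,yu}, and absorbing a bias at the cost of its square \cite{biased}. Sweke \emph{et al.}~\cite{sweke} showed that finitely many measurements give unbiased gradients on ideal hardware, and Jose and Simeone \cite{jose} studied the bias due to gate noise. Derivative bounds from the parameter shift rule appear in Ref.~\cite{learn}. Our contribution is the reduction of the whole proof to one first-moment inequality, and the explicit bound that results.

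Section~\ref{sec:scheme} recalls QUDIO. Section~\ref{sec:qnn} specifies the QNN and states the theorem, and Section~\ref{sec:end} concludes. The complete proof is in Appendix~\ref{app:proof}.

\section{The distributed optimization scheme}\label{sec:scheme}
QUDIO uses a central server and $Q$ local nodes. Node $i$ has a loss $\cL_i$ and can draw a random estimate $g_i(\bt)$ of its gradient. The objective is $\cL=\frac1Q\sum_{i=1}^Q\cL_i$. Given $\bt^{(0)}\in[0,2\pi)^d$ and a learning rate $\eta>0$, the global step $t=0,\dots,T-1$ has three parts.
\begin{enumerate}
\item Every node starts from $\bt_i^{(t,0)}=\bt^{(t)}$.
\item For $w=0,\dots,W-1$, node $i$ draws a fresh estimate $g_i^{(t,w)}=g_i(\bt_i^{(t,w)})$ and sets
\[\bt_i^{(t,w+1)}=\bt_i^{(t,w)}-\eta g_i^{(t,w)}.\]
\item The server sets $\bt^{(t+1)}=\frac1Q\sum_{i=1}^Q\bt_i^{(t,W)}$.
\end{enumerate}
Convergence is measured by
\begin{equation}
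R_1=\frac1T\sum_{t=1}^T\E\|\nabla\cL(\bt^{(t)})\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and the expectation is over all sampled examples and measurement outcomes.

\section{Train QNN by QUDIO}\label{sec:qnn}
An example consists of an $N$-qubit state $\rho$ and a label $y\in[0,1]$. The QNN predicts
\[h_\rho(\bt)=\Tr\big(OU(\bt)\rho U(\bt)^\dagger\big)\in[0,1],\]
where $\{O,\mathbb I-O\}$ is a two-outcome measurement. Node $i$ holds a set $\mathcal D_i$ of examples and has the loss
\begin{equation}\label{eq:loss}
\cL_i(\bt)=\frac1{2|\mathcal D_i|}\sum_{(\rho,y)\in\mathcal D_i}\big(h_\rho(\bt)-y\big)^2+\frac\lambda2\|\bt\|^2,
\end{equation}
with $\lambda\ge0$. For an even split of the data, $\cL$ is the regularized mean square error of the whole dataset.

\subsection{The estimated gradients}
As in Ref.~\cite{qudio}, the ansatz obeys the parameter shift rule \cite{mitarai,schuld},
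\begin{equation}\label{eq:shift}
\partial_jh_\rho(\bt)=\frac{h_\rho(\bt+\frac\pi2\bm e_j)-h_\rho(\bt-\frac\pi2\bm e_j)}2.
\end{equation}
The rule holds when each $\theta_j$ enters through one Pauli rotation $e^{-i\theta_jP_j/2}$, because $h_\rho$ is then affine in $(\cos\theta_j,\sin\theta_j)$. It implies $|\partial_jh_\rho|\le1/2$.

Each of the $L_Q$ circuit layers is followed by the depolarization channel $\rho\mapsto(1-p)\rho+p\mathbb I/2^N$. This channel commutes with unitary conjugation. With $\tp=1-(1-p)^{L_Q}$, a measurement therefore returns a bit with mean
\begin{equation}\label{eq:noise}
\tilde h_\rho(\bt)=(1-\tp)h_\rho(\bt)+\tp\,\Tr(O)/2^N.
\end{equation}
In particular, $|\tilde h_\rho-h_\rho|\le\tp$.

To form $g_i(\bt)$, the node samples $(\rho,y)$ uniformly from $\mathcal D_i$. It runs the circuit $K\ge1$ times at each of the points $\bt$ and $\bt\pm\frac\pi2\bm e_j$, obtaining sample means $\bar y$ and $\bar y^{\pm j}$ in $[0,1]$. These come from separate runs and are independent given the example. The $j$-th coordinate of the estimate is
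\begin{equation}\label{eq:est}
g_{i,j}(\bt)=(\bar y-y)\,\frac{\bar y^{+j}-\bar y^{-j}}2+\lambda\theta_j.
\end{equation}

\subsection{The convergence rate}
The following theorem uses the same learning rate as Ref.~\cite{qudio}. It is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm}
Let $S=(3/2+\lambda)d^2$, $M=1+2\pi\lambda$, and $\eta=1/\sqrt{ST}$. Suppose that either (i) all iterates lie in $[0,2\pi)^d$, or (ii) $\eta\lambda\le1$. Then, for any $Q,W,K,T\ge1$,
\begin{equation}\label{eq:main}
R_1\le\sqrt{\frac ST}\left(\frac{1+4\pi^2\lambda d}{W}+5WM^2\right)+4d\tp^2.
\end{equation}
\end{theorem}

Theorem~\ref{thm} has three consequences. First, since $1\le M\le G$ and $\tp\le1\le W$, it gives
\[R_1\le4\pi^2\lambda d\sqrt{\frac ST}+6W^2G^2\sqrt{\frac ST}+4W^2\tp d.\]
This proves Eq.~\eqref{eq:target} with absolute constants, for every $\sigma$ and $K$. Condition (i) is the one written into the update rule of Ref.~\cite{qudio}. It can be dropped as soon as $T\ge\lambda$, because (ii) then holds.

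Second, neither finite sampling nor local updating creates an error floor. On noiseless hardware $R_1=O(1/\sqrt T)$ for every fixed $W$, even with $K=1$.

Third, the order $d\tp^2$ of the floor is optimal among bounds uniform in $K$. Take $\lambda=0$ and one qubit with $\rho=O=|0\rangle\langle0|$ and $U(\bt)=\prod_je^{-i\theta_jY/2}$, so that $h_\rho=(1+\cos\sum_j\theta_j)/2$. Give every node this one example with $y=(3-\tp)/4$, and start at $\theta_j=\pi/(3d)$. There $\tilde h_\rho=y$, so in the limit $K\to\infty$ the iterates do not move. Yet $h_\rho-y=\tp/4$ and $\partial_jh_\rho=-\sqrt3/4$, which gives $R_1=3d\tp^2/256$.

\textbf{Remark.} We have fixed three conventions of Ref.~\cite{qudio}. (a) Its theorem writes $G_2$ for the constant $G$, which enters its proof as $G_1$. (b) It prints the regularizer as $\lambda\|\bt\|^2$ but differentiates it to $\lambda\bt$. We use $\lambda\|\bt\|^2/2$, as in Ref.~\cite{learn}. The other reading replaces $\lambda$ by $2\lambda$ in Eq.~\eqref{eq:general} below, which changes only absolute constants. (c) It writes real labels, but its values of $S$ and $G$ were derived in Ref.~\cite{learn} for labels in $[0,1]$. If instead $|y|,|1-y|\le B$ with $B\ge1$, our proof applies to $\cL/B$ and $g_i/B$ with learning rate $B\eta$, and the bound grows by a factor of at most $B^3$.

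\section{Discussion and conclusion}\label{sec:end}
We have derived the convergence theorem of QUDIO from one estimate on the mean of a product. The noise model enters only through the independence of the runs and the inequality $|\tilde h_\rho-h_\rho|\le\tp$. The theorem thus holds for any gate or readout errors with these two properties, even if they differ between nodes.

Like Eq.~\eqref{eq:target}, our bound does not improve with $Q$. Capturing the variance reduction gained by averaging over nodes is a separate question, and it is there that second-moment analyses \cite{yu,ngo} give more.

\begin{thebibliography}{99}
\bibitem{stich} S. U. Stich, Local SGD converges fast and communicates little, arXiv:1805.09767.
\bibitem{yu} H. Yu, S. Yang, and S. Zhu, Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning, arXiv:1807.06629.
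\bibitem{qudio} Y. Du, Y. Qian, and D. Tao, Accelerating variational quantum algorithms with multiple quantum processors, arXiv:2106.12819. Our comments refer to this preprint. See also Y. Du, Y. Qian, X. Wu, and D. Tao, A distributed learning scheme for variational quantum algorithms, IEEE Trans. Quantum Eng. (2022).
\bibitem{learn} Y. Du, M.-H. Hsieh, T. Liu, S. You, and D. Tao, On the learnability of quantum neural networks, arXiv:2007.12369.
\bibitem{shuffle} Y. Qian, Y. Du, and D. Tao, Shuffle-QUDIO: accelerate distributed VQE with trainability enhancement and measurement reduction, arXiv:2209.12454.
\bibitem{niu} Y.-F. Niu, S. Zhang, C. Ding, W.-S. Bao, and H.-L. Huang, Parameter-parallel distributed variational quantum algorithm, SciPost Phys. \textbf{14}, 132 (2023).
\bibitem{ngo} H. M. Ngo, Q. Nguyen, W. Xing, and M. T. Thai, Q-ANCHOR: Federated quantum learning with ZNE-guided correction, arXiv:2605.30075.
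\bibitem{ghadimi} S. Ghadimi and G. Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, SIAM J. Optim. \textbf{23}, 2341 (2013).
\bibitem{scaffold} S. P. Karimireddy \emph{et al.}, SCAFFOLD: Stochastic controlled averaging for federated learning, arXiv:1910.06378.
\bibitem{biased} A. Ajalloeian and S. U. Stich, On the convergence of SGD with biased gradients, arXiv:2008.00051.
\bibitem{sweke} R. Sweke \emph{et al.}, Stochastic gradient descent for hybrid quantum-classical optimization, arXiv:1910.01155.
\bibitem{jose} S. T. Jose and O. Simeone, Error mitigation-aided optimization of parameterized quantum circuits: Convergence analysis, arXiv:2209.11514.
\bibitem{mitarai} K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii, Quantum circuit learning, Phys. Rev. A \textbf{98}, 032309 (2018).
\bibitem{schuld} M. Schuld, V. Bergholm, C. Gogolin, J. Izaac, and N. Killoran, Evaluating analytic gradients on quantum hardware, Phys. Rev. A \textbf{99}, 032331 (2019).
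\end{thebibliography}

\clearpage
\appendix
\onecolumngrid

\section{The proof of Theorem \ref{thm}}\label{app:proof}
Appendix~\ref{app:basic} records that all gradients are bounded. Appendix~\ref{app:details} states the one lemma and deduces the theorem, and Appendix~\ref{app:lemma} proves the lemma.

\subsection{Notations and a basic bound}\label{app:basic}
Let $m_i(\bt)=\E\,g_i(\bt)$ be the mean of the estimate at a fixed point $\bt$. Let $\E_t$ denote expectation conditioned on everything before global step $t$.

Both $g_i(\bt)$ and $\nabla\cL(\bt)$ have the form $\bm u+\lambda\bt$ with $\|\bm u\|_\infty\le1/2$. Moreover, every iterate satisfies $\|\lambda\bt\|_\infty\le1/2+2\pi\lambda$. This is immediate under (i). Under (ii) it holds at $\bt^{(0)}$ and is preserved, because a local step replaces $\lambda\bt$ by the convex combination $(1-\eta\lambda)\lambda\bt+\eta\lambda(-\bm u)$, and the server only averages. Hence, for all samples and measurement outcomes,
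\begin{equation}\label{eq:bounded}
\|g_i^{(t,w)}\|_\infty\le M,\qquad\|\nabla\cL(\bt^{(t)})\|_\infty\le M.
\end{equation}

\subsection{Proof details}\label{app:details}
The lemma compares the noisy estimate at one point with the exact gradient at another.

\begin{lemma}\label{lem}
For every node $i$ and all $\bt,\bt'\in\mathbb R^d$,
\begin{equation}\label{eq:key}
\|m_i(\bt')-\nabla\cL_i(\bt)\|_\infty\le(d+\lambda)\|\bt'-\bt\|_\infty+2\tp.
\end{equation}
\end{lemma}

Smoothness is a special case. For a noiseless device, taking $\bt'=\bt$ shows that $m_i=\nabla\cL_i$. The losses do not depend on $\tp$, so averaging the case $\tp=0$ over $i$ gives
\begin{equation}\label{eq:smooth}
\|\nabla\cL(\bt')-\nabla\cL(\bt)\|_\infty\le(d+\lambda)\|\bt'-\bt\|_\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $0\le t<T$ and put
\[
\bm a=\nabla\cL(\bt^{(t)}),\qquad
\bm v=\frac1{QW}\sum_{i=1}^Q\sum_{w=0}^{W-1}g_i^{(t,w)},\qquad
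\delta=(d+\lambda)\eta WM.
\]
Then $\bt^{(t+1)}=\bt^{(t)}-\eta W\bm v$. By Eq.~\eqref{eq:bounded}, $\|\bm a\|_1$ and $\|\bm v\|_1$ are at most $dM$, and the points $\bt_i^{(t,w)}$ and $\bt^{(t+1)}$ all lie within $\ell_\infty$ distance $\eta WM$ of $\bt^{(t)}$.

Given the past, $g_i^{(t,w)}$ has mean $m_i(\bt_i^{(t,w)})$. By Lemma~\ref{lem}, this mean is within $\delta+2\tp$ of $\nabla\cL_i(\bt^{(t)})$ in every coordinate. Averaging yields $\|\E_t\bm v-\bm a\|_\infty\le\delta+2\tp$. Since $2\tp|a_j|\le a_j^2/2+2\tp^2$, we obtain
\begin{equation}\label{eq:align}
\langle\bm a,\E_t\bm v\rangle\ge\|\bm a\|^2-(\delta+2\tp)\|\bm a\|_1\ge\tfrac12\|\bm a\|^2-dM\delta-2d\tp^2.
\end{equation}
By the mean value theorem and Eq.~\eqref{eq:smooth}, some $\bm\xi$ on the segment from $\bt^{(t)}$ to $\bt^{(t+1)}$ satisfies
\begin{equation}\label{eq:mvt}
\frac{\cL(\bt^{(t)})-\cL(\bt^{(t+1)})}{\eta W}=\langle\nabla\cL(\bm\xi),\bm v\rangle\ge\langle\bm a,\bm v\rangle-dM\delta.
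\end{equation}
Taking expectations and combining Eqs.~\eqref{eq:align} and \eqref{eq:mvt},
\begin{equation}
\E\|\nabla\cL(\bt^{(t)})\|^2\le\frac{2}{\eta W}\,\E\big[\cL(\bt^{(t)})-\cL(\bt^{(t+1)})\big]+4dM\delta+4d\tp^2.
\end{equation}
Sum over $t=0,\dots,T-1$. The losses telescope, with $\cL\ge0$ and $2\cL(\bt^{(0)})\le1+4\pi^2\lambda d$. The remaining term of $R_1$ obeys $\|\nabla\cL(\bt^{(T)})\|^2\le dM^2$. As $d(d+\lambda)\le S$, every $\eta>0$ for which (i) or (ii) holds gives
\begin{equation}\label{eq:general}
R_1\le\frac{1+4\pi^2\lambda d}{\eta WT}+4S\eta WM^2+\frac{dM^2}{T}+4d\tp^2.
\end{equation}
For $\eta=1/\sqrt{ST}$ we have $1/(\eta T)=S\eta=\sqrt{S/T}$, and also $d/T\le\sqrt{S/T}$. This proves Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}
\begin{proof}
Fix an example $(\rho,y)$ and a coordinate $j$, and let $\varepsilon=\tp+\frac d2\|\bt'-\bt\|_\infty$. Noise changes $h_\rho$ by at most $\tp$, and each of the $d$ partial derivatives of $h_\rho$ is at most $1/2$ in absolute value. Thus
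\[
|\tilde h_\rho(\bt'+\bm s)-h_\rho(\bt+\bm s)|\le\varepsilon\qquad\text{for every }\bm s\in\mathbb R^d.
\]
Take $\bm s=\bm 0$ and $\bm s=\pm\frac\pi2\bm e_j$, and use Eq.~\eqref{eq:shift}. The two factors $\bar y-y$ and $(\bar y^{+j}-\bar y^{-j})/2$, measured at $\bt'$, then have means within $\varepsilon$ of $h_\rho(\bt)-y$ and $\partial_jh_\rho(\bt)$, respectively. These two means and their two targets lie in $[-1,1]$. The factors are independent, so the mean of their product is the product of their means, which is within $2\varepsilon$ of $(h_\rho(\bt)-y)\,\partial_jh_\rho(\bt)$. The regularizer adds an error of at most $\lambda\|\bt'-\bt\|_\infty$. Averaging over $(\rho,y)\in\mathcal D_i$ gives Eq.~\eqref{eq:key}.
\end{proof}

\end{document}
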